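# Conditional sure screening with generic coefficients: known versus unknown link functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional screening is meant to find active predictors that correlation hides from marginal statistics. We ask when this is possible in polynomial time in nonlinear regression if the nonzero coefficients are generic, for instance perturbed at random by one percent. Suppose first that the link is known and smooth, with derivative bounded above and below, that the errors are sub-Gaussian and vary smoothly with the mean, and that the coefficients have bounded weighted $\ell_1$ norm. This covers logistic and probit regression with a bounded linear predictor. For every $n\times p$ design and every set of $s$ active predictors, a randomized procedure then selects, with high probability, $s(np)^{o(1)}$ predictors that fit the model with mean squared error $s(np)^{o(1)}/n$. No eigenvalue, marginal signal or linearity condition is needed. We then show that no such procedure exists for an unknown link, unless NP has randomized quasi-polynomial algorithms. This holds even for nearly uncorrelated bounded predictors, links within one percent of the identity, and generic coefficients above $n^{-\kappa}$, for any fixed $\kappa\in(0,1)$. It also holds for the known logistic link with polynomially large coefficients.

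**Keywords** Sure screening · Generalized linear model · Single-index model · Smoothed analysis · Computational complexity

## 1 Introduction

Feature screening reduces a large set of predictors to a short list that should contain the active ones. The usual methods rank marginal utilities (Fan and Lv 2008; Fan and Song 2010; Chang et al. 2013). They miss an active predictor when correlation cancels or masks its marginal effect.

Barut et al. (2016) addressed this by conditioning on predictors known to be active. Hu and Lin (2017) centralized each candidate given the conditional set, and obtained one empirical likelihood statistic for both linear and generalized linear models. Both papers observed that even randomly chosen inactive predictors make a useful conditional set. Their sure screening theorems, however, assume that every active predictor is visible after conditioning. Hu and Lin also use a linearity condition on the predictors, and they close by asking for an extension to semiparametric models. Two questions remain. Can a suitable conditional set always be found? Does it matter whether the link is known?

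Forward regression (Wang 2009), projection screening (Wang and Leng 2016) and the lasso (van de Geer 2008) replace visibility by eigenvalue or compatibility conditions. Some assumption is needed even for linear models (Zhang et al. 2014; Lin et al. 2026). In particular, Foster et al. (2015) showed that it is hard to fit an $s$-sparse signal with $s\,2^{(\log p)^{1-\delta}}$ predictors. Kelner et al. (2023, 2024) treat linear models with few latent factors or outlying eigenvalues.

Other work on linear models randomizes the signal. Candès and Plan (2009) take random supports and signs on incoherent designs. Chandrasekaran et al. (2025) obtain efficient prediction on arbitrary designs when the support is uniformly random. Bühlmann et al. (2010) show that continuously distributed coefficients almost surely avoid exact cancellation. For Gaussian predictors, an unknown monotone link is known to cost little (Li and Duan 1989; Plan and Vershynin 2016).

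We answer both questions for an arbitrary support and generic coefficients, in the spirit of smoothed analysis (Spielman and Teng 2004).

- **Known link.** Under the regularity and boundedness conditions of Sect. 2, correlation costs at most a factor $(np)^{o(1)}$ in model size and squared error, relative to knowing the active set (Theorem 1). The design is arbitrary, and the error distribution may depend on the coefficients.
- **Unknown link.** Under a standard complexity assumption, no polynomial-time procedure finds a comparably small set that fits, even for nearly uncorrelated predictors (Theorem 2). The same is true for logistic regression with large coefficients.

Theorem 1 is informative when $p$ is polynomial in $n$, or somewhat larger. It does not reach exponentially large $p$.

The difficulty in Theorem 1 is that a conditional set built from the responses depends on the coefficients, and can therefore create new cancellations. With a nonlinear link, this dependence also passes through the curvature and the error distribution. We control it with several borrowed tools: added noise (Dwork et al. 2015), reweighted sampling (Clarkson 1995), decorrelation by random conditioning (Barak et al. 2011) and greedy approximation (Barron et al. 2008). Theorem 2 starts from the same games as Foster et al. (2015). Its new element is that the link conceals the solution whatever values the coefficients take in their range.

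Section 2 describes the procedure and Sect. 3 its screening properties. Section 4 gives the impossibility result and Sect. 5 discusses limitations. All proofs are in Sect. 6.

## 2 Conditional screening with generic coefficients

### 2.1 Model and conditions

Let $X$ be any fixed $n\times p$ matrix with columns $x_1,\dots,x_p$, and let
$$Y_i=g(\eta_i)+\varepsilon_i(\eta_i),\qquad \eta=X\beta. \tag{1}$$
The vector $\beta$ vanishes outside a fixed unknown set $\mathcal A$. We are given a conditional set $\mathcal C$, possibly empty, and an integer $s\in[1,p]$ with $|\mathcal A\cup\mathcal C|\le s$. Fix a constant $\chi\ge1$.

**Condition 1** The function $g$ is known, $\chi^{-1}\le g'\le\chi$, and $g'$ is $\chi$-Lipschitz.

**Condition 2** The jointly measurable random functions $\varepsilon_i(\cdot)$ are independent of each other and of $\beta$. For all real $a,t,t'$,
$$\mathbb Ee^{a\varepsilon_i(t)}\le e^{\chi^2a^2/2},\qquad \mathbb Ee^{a\{\varepsilon_i(t)-\varepsilon_i(t')\}}\le e^{\chi^2a^2(t-t')^2/2}.$$

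**Condition 3** For each $j\in\mathcal A\setminus\mathcal C$ there is a number $v_j>0$ such that $|\beta_j|\le v_j$ and, given the other coefficients, $\beta_j$ has a density bounded by $\chi/v_j$. Moreover,
$$\sum_{j\in\mathcal A\setminus\mathcal C}v_j\|x_j\|_\infty\le\chi.$$

*Example 1* Take any coefficients $b_j$ with $\sum_j|b_j|\|x_j\|_\infty$ bounded, and multiply them by independent variables uniform on $[0.99,1.01]$. Then Condition 3 holds. The $b_j$ may have very different magnitudes, and the design may be chosen with knowledge of them.

*Example 2* Consider logistic or probit regression with a known bound $|\eta_i|\le M$. The success probabilities $\pi$ then lie in an interval $[c,1-c]$ with $c>0$. Add to each response an independent variable uniform on $[-1/2,1/2]$. The result has mean $\pi$ and quantile function
$$F_\pi^{-1}(u)=\begin{cases}-1/2+u/(1-\pi),&u\le1-\pi,\\ 3/2-(1-u)/\pi,&u>1-\pi,\end{cases}$$
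which is $c^{-1}$-Lipschitz in $\pi$. Hence (1) holds in distribution with $\varepsilon_i(t)=F_{g(t)}^{-1}(U_i)-g(t)$ for independent uniform $U_i$. Outside $[-M,M]$, extend $g$ linearly and $\varepsilon_i$ by constants. Condition 1 is immediate, and Condition 2 follows from Hoeffding's lemma.

### 2.2 The screening procedure

For $B\subset\{1,\dots,p\}$, let $P_B$ be the projection onto the span of $\{x_j:j\in B\}$, and let $Q_B=I-P_B$. The vector $Q_Bx_j$ is the sample centralized variable of Hu and Lin (2017). Put $u_j(B)=Q_Bx_j/\|Q_Bx_j\|$, with $0/0=0$. On the column space of $X$, define the seminorm
$$\|z\|_B=\min\Big\{\sum_j|\gamma_j|\,\|Q_Bx_j\|:X\gamma=z\Big\}.$$

Let $\ell=\log(np)$ and set
$$\Gamma=e^{\ell^{3/4}},\quad D=\lceil\ell^{1/3}\rceil,\quad T=D^2,\quad \Lambda=2^D,\quad K=p^{1/D},\quad H=\lceil s\Gamma\rceil,\quad \sigma_t=\Gamma\Lambda^{T-t}.$$
Predictors collect votes, and a predictor with $N_j$ votes has weight $\mu_j=K^{N_j}/p$. Start with no votes and $B_0=C_0=\mathcal C$. Round $t=1,\dots,T$ has four steps.

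1. *Pilot fit.* With $\Phi'=g$, let $z_t$ minimize
$$\sum_i\{\Phi(z_i)-Y_iz_i\}+\ell^2\|z\|_{C_{t-1}} \tag{2}$$
over the column space of $X$.
2. *Random conditioning.* Draw $\theta$ uniformly from $[0,1]$. Add each $j$ to $C_{t-1}$ independently with probability $\theta\mu_j$, and call the result $B_t$.
3. *Voting.* Draw $\xi_t\sim N(0,I_n)$ and put $O_t=Q_{B_t}(z_t+\sigma_t\xi_t)$. Give a vote to every $j$ with $|u_j(B_t)^{\rm T}O_t|>\ell\sigma_t$.
4. *Forward steps.* Starting from $G=B_t$, add to $G$ an index maximizing $|u_j(G)^{\rm T}O_t|$, and do so $H$ times. Then add all predictors with $D$ votes. The result is $C_t$.

The output is $\widehat{\mathcal C}=C_T$. The fit $\hat\eta$ minimizes the unpenalized loss in (2) over the span of the selected columns.

A selected predictor receives no further votes, so $\mu_j\le1$. The procedure needs $T$ weighted lasso fits and polynomially many arithmetic operations.

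## 3 Sure screening properties

In this section and its proofs, $\ell$ exceeds a constant depending only on $\chi$. Terms $o(1)$ tend to zero as $\ell\to\infty$, uniformly for fixed $\chi$. We have
$$K,\ \Lambda^D,\ (11\ell^2)^T\le\Gamma^{o(1)},\qquad \sqrt n\le\Lambda^T\le e^\ell. \tag{3}$$

Put $k=s\Gamma^2$ and $\alpha=1/(s\Gamma^{3/4})$. Call a vector $w$ *$\omega$-diffuse* if $\|P_Sw\|\le\omega|S|^{1/2}$ for all $S$.

**Lemma 1** *(i) If $\mathbb E\exp(a^{\rm T}w)\le\exp(\chi^2\|a\|^2/2)$ for all $a\in\mathbb R^n$, then $w$ is $\ell$-diffuse with probability at least $1-e^{-2\ell}$. For any fixed $B$, the same holds with $P_{B\cup S}-P_B$ in place of $P_S$.*

*(ii) If $w$ is $\omega$-diffuse and $|C|\le k$, then $w^{\rm T}z\le2\omega(\sqrt k\|z\|+\|z\|_C)$ for all $z$ in the column space.*

The next lemma deals with the nonlinearity. The error of the pilot may be large, but it hardly changes when one coefficient moves.

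**Lemma 2** *Assume Condition 1, $|C|\le k$ and $\sigma\ge\Gamma$. Let $\|\eta\|_C\le H\sigma$, and let $w$ be $\ell$-diffuse. Let $\eta+e$ minimize (2) for the set $C$ and the response $g(\eta)+w$. Then $\|e\|^2\le H\sigma^2$.*

*Suppose that $(\eta',w',e')$ satisfies the same assumptions, that $w'-w$ is $2\alpha\ell$-diffuse, and that*
$$\eta'=\eta+\delta x_j,\qquad |\delta|\|x_j\|_\infty\le\alpha,\qquad |\delta|\|Q_Cx_j\|\le\Lambda\sigma.$$
*Then $\|e'-e\|\le\sigma/\ell$.*

Random conditioning limits the total weight that can receive votes, on every design.

**Lemma 3** *Fix $z$, $C$ and weights $\mu_j\in[0,1]$. If $B$ is obtained from $C$ as in Step 2, then*
$$\mathbb E\sum_j\mu_j\{u_j(B)^{\rm T}z\}^2\le\|Q_Cz\|^2.$$

To follow the active predictors, put
$$S_t=\sum_{j\in\mathcal A\setminus\mathcal C}v_j\|Q_{B_t}x_j\|.$$
Let $E_t$ be the event that $\varepsilon=Y-g(\eta)$ is $\ell$-diffuse and that, for all $0\le\tau\le t$,
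$$|C_\tau|\le k,\qquad S_\tau\le H\sigma_\tau/\Lambda,\qquad \|Q_{C_\tau}\eta\|^2\le\ell^3H\sigma_\tau^2. \tag{4}$$
The main lemma shows that the centralized active predictors shrink along with the added noise.

**Lemma 4** *Under Conditions 1–3, $\mathbb E\{S_tI(E_{t-1})\}\le s\Gamma^{3/4+o(1)}\sigma_t$ for $1\le t\le T$.*

Finally, define the distance of a predictor from small sets of other predictors by
$$d_j=n^{-1/2}\min\{\|Q_Fx_j\|:j\notin F,\ |F|\le2s\Gamma^2\}.$$

**Theorem 1** *Assume Conditions 1–3, let $np$ exceed a constant depending only on $\chi$, and put $\Gamma=\exp\{(\log np)^{3/4}\}$. For every design and every active set, with probability at least $1-\Gamma^{-1/5}$,*
$$|\widehat{\mathcal C}|\le s\Gamma^2,\qquad \frac1n\|\hat\eta-X\beta\|^2\le\frac{s\Gamma^4}{n},$$
*and $\widehat{\mathcal C}$ contains every $j$ with $|\beta_j|d_j>\Gamma^2\sqrt{s/n}$. The probability is over the coefficients, the errors and the randomization of the procedure.*

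*Remark 1* If $p$ is polynomial in $n$, then $\Gamma=n^{o(1)}$. The model size and the error are then within a factor $n^{o(1)}$ of $s$ and $s/n$, however ill-conditioned the design is. Some condition such as the one on $d_j$ is needed for retaining $j$, since a duplicated column cannot be identified.

## 4 Unknown links and saturated links

Now take $n$ independent observations of $(X,Y)$, where $X=(X_0,X_1,\dots,X_p)^{\rm T}$ and $X_0$ is known to be active. Call a set $S$ *adequate* if
$$\mathbb E\{\mathbb E(Y\mid X)-f(X^{\rm T}\gamma)\}^2\le n^{-\kappa}$$
for some measurable $f$ and some $\gamma$ supported on $S\cup\{0\}$. The expectations are taken at the realized coefficients.

Every set containing the active predictors is adequate. Adequacy therefore asks less than sure screening, and it does not require the active set to be identifiable.

**Theorem 2** *Fix $\delta,\kappa\in(0,1)$ and an integer $R\ge2$. Consider models in which:*

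- *$p=n^2$, $|X_j|\le2$ and $\operatorname{var}(X_j)\ge1/5$;*
- *all eigenvalues of the correlation matrix of $X$ lie in $[0.99,1.01]$;*
- *there are $s\le n^\kappa$ unknown active predictors, with independent coefficients uniform on $[v,2v]$.*

*Suppose that NP has no randomized quasi-polynomial algorithms. Then, for each class below, no randomized polynomial-time procedure returns an adequate set of size at most*
$$s\exp\{(\log p)^{1-\delta}\}$$
*with probability at least $1/2$ in every model of the class, even if it is told $s$ and $v$.*

*(a) $Y=g(X_0+\sum_{j\ge1}\beta_jX_j)+\varepsilon$, with independent standard normal $\varepsilon$ and $n^{-\kappa}\le v\le1/(2s)$. The link is unknown, and the first $R$ derivatives of $g(t)-t$ are bounded in absolute value by $0.01$.*

*(b) $Y$ follows a logistic regression whose nonzero coefficients lie in $[1,n^2]$.*

*Remark 2* Given the design, the models in (a) satisfy Conditions 1–3, except that $g$ is unknown. Those in (b) have a known link but no constant bound on the linear predictor. For $\delta<1/4$, the size excluded by Theorem 2 exceeds the size attained in Theorem 1.

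*Remark 3* Part (a) shows that in link-free screening the linearity condition cannot simply be replaced by bounds on the covariance matrix. The obstacle is the selection of few predictors. Prediction alone is tractable at a slow rate for monotone Lipschitz links (Kakade et al. 2011).

## 5 Discussion

Strong correlation is usually regarded as the main obstacle to screening. For generic coefficients and a known regular link, it costs only a subpolynomial factor. An unknown or saturated link can make screening intractable with almost no correlation. Any general semiparametric extension of the method of Hu and Lin (2017) must therefore restrict more than the covariance of the predictors.

Theorem 1 is asymptotic, and its tuning constants are not intended for practice. We do not know whether $\Gamma$ can be replaced by a power of $\log p$, which would allow exponential dimension. Nor do we know whether the weighted $\ell_1$ bound in Condition 3 can be relaxed to an $\ell_2$ bound at the same rate. Theorem 2 concerns worst-case distributions of the predictors.

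## 6 Proofs

Until the proof of Theorem 2, $c$ denotes constants depending only on $\chi$.

*Proof of Lemma 1* (i) Let $\Pi$ be a projection of rank at most $m$, and let $\xi\sim N(0,I_n)$ be independent of $w$. Then
$$\mathbb Ee^{\|\Pi w\|^2/(4\chi^2)}=\mathbb Ee^{\xi^{\rm T}\Pi w/(\sqrt2\chi)}\le\mathbb Ee^{\|\Pi\xi\|^2/4}\le2^{m/2}.$$
By Markov's inequality and a union bound, the failure probability is at most
$$\sum_{m\ge1}\{\sqrt2\,p\,e^{-\ell^2/(4\chi^2)}\}^m\le e^{-2\ell}.$$

(ii) We use Maurey's sampling argument (Pisier 1981). The vector $Q_Cz$ is a convex combination of the vectors $\pm\|z\|_Cu_j(C)$. Let $\tilde z$ be $P_Cz$ plus the average of $\lceil k\rceil$ independent draws from this combination. Then $\mathbb E\tilde z=z$ and $\mathbb E\|\tilde z\|^2\le\|z\|^2+\|z\|_C^2/k$. Since $\tilde z$ lies in the span of at most $3k$ columns, $w^{\rm T}z\le\omega\sqrt{3k}\,\mathbb E\|\tilde z\|$, which gives the claim. □

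*Proof of Lemma 2* Put $z=\eta+e$ and $\zeta=g(\eta)+w-g(z)$. Optimality in (2) gives, for every $y$ in the column space,
$$\zeta^{\rm T}(y-z)\le\ell^2(\|y\|_C-\|z\|_C). \tag{5}$$
Take $y=\eta$ and use $\|z\|_C\ge\|e\|_C-\|\eta\|_C$. Condition 1 and Lemma 1(ii) yield
$$\chi^{-1}\|e\|^2+\ell^2\|e\|_C\le2\ell^2H\sigma+2\ell\sqrt k\|e\|+2\ell\|e\|_C.$$
Since $k\le H\sigma$, it follows that
$$\|e\|^2\le c\ell^2H\sigma\le H\sigma^2,\qquad \|e\|_C\le cH\sigma. \tag{6}$$

For the second claim, let $\Delta=e'-e$. Inequality (5) implies $|\zeta^{\rm T}x_j|\le\ell^2\|Q_Cx_j\|$, and likewise for $\zeta'$. Adding (5) for the two problems gives $(\zeta'-\zeta)^{\rm T}(\Delta+\delta x_j)\ge0$. Hence
$$(\zeta-\zeta')^{\rm T}\Delta\le2\ell^2\Lambda\sigma.$$
Now write
$$\zeta-\zeta'=\{g(\eta'+e')-g(\eta'+e)\}+\rho-(w'-w),$$
where $\rho=g(\eta'+e)-g(\eta')-g(\eta+e)+g(\eta)$. As $g'$ is $\chi$-Lipschitz, $|\rho_i|\le\chi\alpha|e_i|$. By Lemma 1(ii) and (6),
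$$\chi^{-1}\|\Delta\|^2\le2\ell^2\Lambda\sigma+\chi\alpha\sqrt H\sigma\|\Delta\|+4\alpha\ell(\sqrt k\|\Delta\|+cH\sigma).$$
Therefore
$$\frac{\|\Delta\|^2}{\sigma^2}\le c\Big(\frac{\ell^2\Lambda}{\sigma}+\alpha^2H+\frac{\alpha^2\ell^2k}{\sigma^2}+\frac{\alpha\ell H}{\sigma}\Big)\le\Gamma^{-1/2+o(1)}\le\ell^{-2}.\qquad\square$$

*Proof of Lemma 3* Let $F(\theta)=\mathbb E(\|P_Bz\|^2\mid\theta)$. Adding $j$ to a set $B$ raises $\|P_Bz\|^2$ by $\{u_j(B)^{\rm T}z\}^2$. Differentiating in each inclusion probability gives
$$F'(\theta)=\sum_{j\notin C}\mu_j\mathbb E[\{u_j(B\setminus\{j\})^{\rm T}z\}^2\mid\theta]\ge\sum_j\mu_j\mathbb E[\{u_j(B)^{\rm T}z\}^2\mid\theta],$$
because $u_j(B)=0$ for $j\in B$. Integrate over $[0,1]$ and use $F(1)-F(0)\le\|Q_Cz\|^2$. □

*Proof of Lemma 4* Fix $j\in\mathcal A\setminus\mathcal C$ with $x_j\ne0$. Condition on the other coefficients and on the functions $\varepsilon_i(\cdot)$. Write $\eta(b)$ and $\varepsilon(b)$ for the linear predictor and the error vector when $\beta_j=b$.

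*Step 1: nested intervals.* Cut $[-v_j,v_j]$ into $n_j=\lceil2v_j\|x_j\|_\infty/\alpha\rceil$ intervals of equal length $h_0$. Let $I_0$ be one of them, with left endpoint $b_0$. For now, let $b$ be uniform on $I_0$.

Call a point $b'\in I_0$ *admissible in round $\tau$* if:

- $\varepsilon(b')$ is $\ell$-diffuse and $\varepsilon(b')-\varepsilon(b_0)$ is $\alpha\ell$-diffuse;
- $|C_{\tau-1}|\le k$ and $\|\eta(b')\|_{C_{\tau-1}}\le H\sigma_\tau$.

Put $r_\tau=Q_{B_\tau}x_j$. Then $h_0\|r_0\|\le\alpha\sqrt n\le\sigma_0/\ell$. Let $h_\tau$ be the largest of $h_{\tau-1},h_{\tau-1}/2,h_{\tau-1}/4,\dots$ satisfying
$$h_\tau\|r_\tau\|\le\sigma_\tau/\ell. \tag{7}$$
Since $\|r_\tau\|$ is nonincreasing, $q_\tau=h_{\tau-1}/h_\tau$ is at most $\Lambda$. Cut $I_{\tau-1}$ into $q_\tau$ equal cells, and let $I_\tau$ be the cell containing $b$.

Given $C_{\tau-1}$ and $B_\tau$, let $m_\tau(b')$ be $Q_{B_\tau}$ times the pilot computed from the response at $b'$. For admissible $b',b''\in I_{\tau-1}$,
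$$|b'-b''|\,\|Q_{C_{\tau-1}}x_j\|\le h_{\tau-1}\|r_{\tau-1}\|\le\Lambda\sigma_\tau.$$
Thus Lemma 2 applies and gives
$$\|m_\tau(b')-m_\tau(b'')-(b'-b'')r_\tau\|\le\sigma_\tau/\ell. \tag{8}$$

*Step 2: a reference process.* In each cell that contains an admissible point, fix one such point as its representative. The choice depends only on the cell, $\tau$ and $C_{\tau-1}$. The reference process stops if $I_\tau$ has no representative. Otherwise it follows the procedure with
$$O_\tau=m_\tau(b_\tau)+\sigma_\tau Q_{B_\tau}\xi_\tau,$$
where $b_\tau$ represents $I_\tau$. Write $\mathbb E_0$ for expectation under this process. Its history up to the choice of $B_\tau$ depends on $b$ only through $I_{\tau-1}$. Given that history, $I_\tau$ is therefore uniform among the $q_\tau$ cells.

Suppose $q_\tau>1$, so that $h_\tau\|r_\tau\|>\sigma_\tau/(2\ell)$. Consider the representatives $b'$ with
$$|u_j(B_\tau)^{\rm T}m_\tau(b')|\le2\ell\sigma_\tau.$$
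By (8), any two of them are within $5\ell\sigma_\tau/\|r_\tau\|\le10\ell^2h_\tau$ of each other. They thus occupy at most $10\ell^2+2$ cells. In every other represented cell, $j$ misses its vote with probability at most $e^{-\ell^2/2}\le1/\Lambda$.

Let $V_\tau$ indicate a vote for $j$. The conditional mean of $q_\tau\Lambda^{-V_\tau}I(\text{not stopped})$ is then at most $10\ell^2+4\le11\ell^2$. This bound also holds if $q_\tau=1$.

Define $Z=(h_0/h_t)I(\text{not stopped by round }t)$. Since $j$ receives at most $D$ votes, iterating the bound gives
$$\mathbb E_0Z\le(11\ell^2)^T\Lambda^D\le\Gamma^{o(1)}. \tag{9}$$

*Step 3: return to the actual process.* Put $a_\tau=\{m_\tau(b)-m_\tau(b_\tau)\}/\sigma_\tau$ if the reference process is running and $b$ is admissible in round $\tau$. Otherwise put $a_\tau=0$. By (7) and (8), $\|a_\tau\|\le2/\ell$.

Let $F$ be the event that $b$ is admissible in rounds $1,\dots,t$. On $F$ the reference process does not stop, and the actual process has density
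$$L=\prod_{\tau\le t}\exp(a_\tau^{\rm T}\xi_\tau-\|a_\tau\|^2/2)$$
with respect to it. Each $a_\tau$ is determined before $\xi_\tau$ is drawn, so $\mathbb E_0L^\ell\le e^{2T}$. Also $Z\le\Lambda^T\le e^\ell$. Splitting according to whether $L\le3$ and using (9), we obtain
$$\mathbb E\{(h_0/h_t)I(F)\}\le\mathbb E_0(ZL)\le3\mathbb E_0Z+e^\ell3^{1-\ell}e^{2T}\le\Gamma^{o(1)}.$$
By (7), $v_j\|r_t\|\le n_j\sigma_th_0/h_t$. Hence
$$\mathbb E\{v_j\|r_t\|I(F)\}\le n_j\sigma_t\Gamma^{o(1)}. \tag{10}$$

*Step 4: summation.* Average (10) over the $n_j$ initial intervals. By Condition 3, the conditional law of $\beta_j$ is at most $2\chi$ times the uniform law on $[-v_j,v_j]$. So (10) also holds under the true law.

On $E_{t-1}$ we have $\|\eta\|_{C_{\tau-1}}\le S_{\tau-1}\le H\sigma_\tau$ for all $\tau\le t$. There $F$ can fail only if $\varepsilon(\beta_j)-\varepsilon(b_0)$ is not $\alpha\ell$-diffuse. By Condition 2 and Lemma 1(i), applied given $\beta$, this has unconditional probability at most $e^{-2\ell}$. In that case we use $v_j\|r_t\|\le\sqrt n\,v_j\|x_j\|_\infty$.

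Summing over $j$ and using $\sum_jn_j\le s+2\chi/\alpha$ gives
$$\mathbb E\{S_tI(E_{t-1})\}\le s\Gamma^{3/4+o(1)}\sigma_t+\chi\sqrt n\,e^{-2\ell}.$$
The last term is at most one. □

*Proof of Theorem 1* We have $\|Q_{\mathcal C}\eta\|\le S_0\le\chi\sqrt n$ and $\sigma_0\ge\Gamma\sqrt n$. So (4) holds at $\tau=0$, and $\mathbb P(E_0)\ge1-e^{-2\ell}$. We bound the probability that $E_{t-1}$ holds and one of the three parts of (4) fails at $t$.

*The bound on $S_t$.* By Lemma 4 and Markov's inequality, this fails with probability at most $\Gamma^{-1/4+o(1)}$.

*The residual.* Write $B=B_t$, $\sigma=\sigma_t$ and $O_t=Q_B\eta+w$, where $w=Q_B(z_t-\eta+\sigma\xi_t)$. On $E_{t-1}$ we have $S_t\le S_{t-1}\le H\sigma$, and Lemma 2 gives $\|z_t-\eta\|^2\le H\sigma^2$.

Let $G_i$ be the set after $i$ forward steps. Put $y_i=Q_{G_i}O_t$ and $\Delta_i=\|y_i\|^2-\|w\|^2$. The largest statistic at step $i$ equals $(\Delta_i-\Delta_{i+1})^{1/2}$. Consequently
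$$\|y_i\|^2=y_i^{\rm T}\eta+y_i^{\rm T}w\le H\sigma(\Delta_i-\Delta_{i+1})^{1/2}+\tfrac12(\|y_i\|^2+\|w\|^2).$$
Whenever $\Delta_{i+1}>0$, this gives $\Delta_{i+1}^{-1}-\Delta_i^{-1}\ge(2H\sigma)^{-2}$. Hence $\Delta_H\le4H\sigma^2$.

Put $G=G_H$ and $\nu=\|P_{G\cup\mathcal A}w\|$. Expanding $\Delta_H$ yields
$$\|Q_G\eta\|^2\le4H\sigma^2+\nu^2+2\nu\|Q_G\eta\|.$$
The noise $\xi_t$ is independent of $B$. By Lemma 1(i), except with probability $e^{-2\ell}$,
$$\nu\le\sqrt H\sigma+\ell\sigma\sqrt{H+s}\le3\ell\sqrt H\sigma.$$
Then $\|Q_{C_t}\eta\|^2\le c\ell^2H\sigma^2\le\ell^3H\sigma^2$.

*The size.* Let $W_t$ be the total weight after round $t$, so $W_0=1$. Given $B_t$ and $z_t$, predictor $j$ receives a vote with probability at most
$$e^{-\ell^2/8}+4\{u_j(B_t)^{\rm T}z_t\}^2/(\ell\sigma_t)^2.$$
On $E_{t-1}$ we have $\|Q_{C_{t-1}}z_t\|^2\le4\ell^3H\Lambda^2\sigma_t^2$. The pilot is fixed before $B_t$ is drawn, so Lemma 3 gives
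$$\mathbb E\{(W_t-W_{t-1})I(E_{t-1})\}\le K(pe^{-\ell^2/8}+16\ell H\Lambda^2)\le s\Gamma^{1+o(1)}.$$
The events $E_t$ are decreasing. Summing over rounds therefore gives $\mathbb E\{W_tI(E_{t-1})\}\le s\Gamma^{1+o(1)}$.

Random conditioning in round $\tau$ adds at most $W_{\tau-1}$ predictors in conditional mean. The forward steps add at most $TH$ in total, and at most $W_t$ predictors have $D$ votes. Thus $\mathbb E\{|C_t|I(E_{t-1})\}\le s\Gamma^{1+o(1)}$, and the size bound fails with probability at most $\Gamma^{-1+o(1)}$.

Summing the three bounds over $t$ shows that $\mathbb P(E_T)\ge1-\Gamma^{-1/5}$.

*The final fit.* Work on $E_T$, and write $P=P_{\widehat{\mathcal C}}$, $Q=I-P$ and $d=\hat\eta-\eta$. The score equation gives $\{g(\hat\eta)-g(\eta)-\varepsilon\}^{\rm T}Pd=0$. Hence
$$\chi^{-1}\|d\|^2\le\chi\|d\|\|Q\eta\|+\|P\varepsilon\|\|d\|.$$
It follows that $\|d\|^2\le c(\ell^3H\Gamma^2+\ell^2k)\le s\Gamma^4$.

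If $j\in\mathcal A\setminus\widehat{\mathcal C}$, the set $F=(\widehat{\mathcal C}\cup\mathcal A)\setminus\{j\}$ has at most $2k$ elements. Therefore
$$\sqrt n\,|\beta_j|d_j\le\|Q_F\eta\|\le\|d\|\le\sqrt s\,\Gamma^2.\qquad\square$$

*Proof of Theorem 2* A projection game consists of a regular bipartite graph with equal sides, a finite label set for each vertex, and a map $\pi_e$ for each edge $e=(u,u')$. A labelling $(a_u)$ satisfies $e$ if $\pi_e(a_u)=a_{u'}$. Let $N$ be the total number of edges, vertex–label pairs and edge–label pairs.

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998); see Foster et al. (2015, Sect. 2.2). For each $\delta\in(0,1)$, SAT reduces in quasi-polynomial time to distinguishing two cases:

- some labelling satisfies every edge;
- no labelling satisfies more than a fraction $\exp\{-(\log N)^{1-\delta/2}\}$ of the edges.

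We may assume that $N$ is large. Let $s$ be the number of vertices, and let $J\in[N,2N)$ be a power of two. For a small constant $c_R>0$ and a large constant integer $m$, put
$$h=\frac1{4J},\qquad \theta=c_Rh^R,\qquad \tau=\frac\theta{N^2},\qquad v_0=\frac\theta{N^3},\qquad n=N^m,\qquad p=n^2.$$

*Step 1: the predictors.* There is one predictor $X_{u,a}$ for each vertex $u$ and label $a$. The remaining candidates are padding. Each observation comes from a random block $b$, in which $X_0$ equals a constant $t_b$.

There are $4J$ equally likely *background blocks*, with total probability $1-N^{-2}$. Assign the $2J$ signed rows of a Hadamard matrix of order $J$ to the $2J$ multiples $t$ of $h$ in $(1/2,1]$. Each signed row gives two blocks, with $t_b=\pm t$. In both, the label predictors equal the initial entries of that row, and the padding predictors are independent random signs.

The *edge blocks* share the remaining probability equally. For $e=(u,u')$, there is a block $(e,c)$ for each label $c$ of $u'$, and one for an extra symbol $c=*$. Draw $Z=(Z_1,Z_2)^{\rm T}$ uniformly from the unit disc and set
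$$X_{u,a}=Z_1[1+\tau I\{\pi_e(a)=c\}],\qquad X_{u',a}=Z_2[1+\tau I\{a=c\}].$$
All other candidates are zero. For (a), the $t_b$ of the edge blocks are distinct multiples of $h$ in $(0,1/4]$. For (b), they are zero.

In the background mixture, the predictors are centered and uncorrelated, with variances at least $1/4$. The edge blocks change each covariance among $X_0$ and the label predictors by $O(N^{-2})$, hence their covariance matrix by $O(N^{-1})$ in operator norm. The padding stays uncorrelated with every other predictor. So the assumptions on $X$ hold.

*Step 2: the responses can be simulated.* Suppose that $(a_u)$ satisfies every edge. Let the unknown active predictors be the $X_{u,a_u}$, with coefficients $\beta_u$. Write $\beta_e=(\beta_u,\beta_{u'})^{\rm T}$. In the block $b=(e,c)$, these predictors contribute
$$(1+\tau f_b)\beta_e^{\rm T}Z,\qquad f_b=I\{a_{u'}=c\}. \tag{11}$$
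In a background block they contribute a constant $\Delta_b$ with $|\Delta_b|\le2vN$.

For (a), take $v=v_0$. Fix a smooth $\psi$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. Let $U_b,V_b$ be independent, uniform on $[-1,1]$ and independent of $\beta$. Put
$$g(t)=t+\theta\sum_b\{U_b+V_b(t-t_b)\}\,\psi\{(t-t_b)/h\}.$$
The summands have disjoint supports, so every such $g$ belongs to the class when $c_R$ is small. In block $b$ the index stays within $h/4$ of $t_b$. The regression function in a background block and in an edge block is therefore, respectively,
$$t_b+\theta U_b+(1+\theta V_b)\Delta_b\qquad\text{and}\qquad t_b+\theta U_b+(1+\theta V_b)(1+\tau f_b)\beta_e^{\rm T}Z.$$

Now replace every $\Delta_b$ and $f_b$ by zero, and condition on $\beta$. The law of each background value changes by at most $2vN/\theta=2N^{-2}$ in total variation. The law of each edge slope changes by at most $\tau/\theta=N^{-2}$. These quantities are independent across the $O(N)$ blocks. So the law of the whole sample changes by $O(N^{-1})$, whatever $n$ is. The modified sample can be generated without knowing the labelling.

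For (b), take $v=nN$ and give $X_0$ the coefficient $8Nv\le n^2$. A response differs from the indicator of a positive index with probability at most $\mathbb Ee^{-|\text{index}|}=O(1/v)$. That indicator is $I(t_b>0)$ in a background block and, by (11), $I(\beta_e^{\rm T}Z>0)$ in an edge block. Again the sample can be generated without the labelling, up to total variation $O(n/v)=O(N^{-1})$.

As usual, the procedure reads the data to polynomially many digits, and these can be sampled with negligible further error.

*Step 3: an adequate set is consistent on every edge.* For a set $S$, let $S_u$ be its labels at $u$. Suppose that $\pi_e(S_u)\cap S_{u'}=\emptyset$ for some edge $e=(u,u')$. We show that $S$ is not adequate.

Take any $\gamma$ supported on $S\cup\{0\}$, and put $G_u=\sum_a\gamma_{u,a}$. In each block of $e$, $X^{\rm T}\gamma$ is a constant plus $z^{\rm T}Z$ for some $z\in\mathbb R^2$. Let $\phi$ be the angle between the lines through $z$ and $\beta_e$, with $\phi=\pi/2$ if $z=0$. We claim that in some block of $e$,
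$$\sin\phi\ge\tau/(100N). \tag{12}$$

Suppose not. Since $\beta_{u'}/\beta_u\in[1/2,2]$, every block then has $z_1\ne0$ and
$$|z_2/z_1-\beta_{u'}/\beta_u|<\tau/(10N).$$
The block $(e,*)$ has $z=(G_u,G_{u'})$, so $|G_{u'}/G_u|\ge0.4$. Some label $c\in S_{u'}$ has $|\gamma_{u',c}|\ge|G_{u'}|/N$. No label in $S_u$ maps to $c$, so the block $(e,c)$ has $z=(G_u,G_{u'}+\tau\gamma_{u',c})$. The two slopes differ by at least $0.4\tau/N$, a contradiction. This proves (12).

In a block satisfying (12), the regression function is $F(\beta_e^{\rm T}Z)$ for an increasing $F$. Choose a unit vector $y\perp z$ with $y^{\rm T}\beta_e=\|\beta_e\|\sin\phi$. By the symmetry of the disc, $y^{\rm T}Z$ is orthogonal to every square-integrable function of $z^{\rm T}Z$. On the other hand, in both (a) and (b),
$$\mathbb E\{y^{\rm T}Z\,F(\beta_e^{\rm T}Z)\}=\sin\phi\;\mathbb E\{Z_1F(\|\beta_e\|Z_1)\}\ge\frac{v_0}8\sin\phi.$$
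The block has probability at least $N^{-3}$. By the Cauchy–Schwarz inequality, every $f(X^{\rm T}\gamma)$ has mean squared error at least
$$N^{-3}\{\tau v_0/(800N)\}^2.$$
This is at least a fixed negative power of $N$. Choose $m\ge3$ so large that it exceeds $n^{-\kappa}$, and that $v_0\ge n^{-\kappa}$ and $N\le n^\kappa$. Then $S$ is not adequate.

*Step 4: deciding the game.* Suppose that the excluded procedure exists, and put $M=\exp\{(\log p)^{1-\delta}\}$. Run it, with its polynomial time limit, on the simulated sample. Accept if its output $S$ has at most $sM$ elements and $\pi_e(S_u)\cap S_{u'}\ne\emptyset$ for every edge.

If the game is satisfiable, Steps 2 and 3 show that we accept with probability at least $1/2-o(1)$.

Conversely, suppose that we accept. Choose a label uniformly from each $S_u$. By regularity, the average of $|S_u|+|S_{u'}|$ over the edges is at most $2M$. Each edge is satisfied with probability at least $4(|S_u|+|S_{u'}|)^{-2}$. By Jensen's inequality, some labelling satisfies a fraction $M^{-2}$ of the edges. Since $\log p=2m\log N$, this exceeds $\exp\{-(\log N)^{1-\delta/2}\}$ for large $N$. We therefore never accept in the second case.

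This gives a randomized quasi-polynomial algorithm for SAT, contrary to the assumption. □
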